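\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\e}{\varepsilon}
\newcommand{\eb}{\bar\varepsilon}
\newcommand{\1}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{\bf Drift control of super-Brownian motion at small branching rate: a doubly exponential smoothing constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Hamilton-Jacobi-Bellman (HJB) equation of a super-Brownian motion in $\R^d$ with controlled drift, as its constant branching rate $\gamma$ tends to zero. The terminal cost is locally Lipschitz, the Hamiltonian is locally $C^{1,1}$ and Lipschitz in the momentum, and both satisfy growth conditions. No convexity is assumed. We show that the equation has a unique classical solution. On sets of bounded mass, its Wasserstein gradient is Lipschitz with constant $K(\gamma)/(T-t)$, where $K(\gamma)\le\exp(\exp(C/\gamma))$.

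We then give a control problem, with data independent of $\gamma$, whose best constant satisfies $K(\gamma)\ge\exp(\exp(c/\gamma))$ for small $\gamma$. This lower bound arises near Dirac masses and near the terminal time. The doubly exponential order is therefore optimal, in contrast with the order $1/\gamma$ given by ordinary viscosity.
\end{abstract}

\noindent{\bf Keywords.} Controlled superprocesses, HJB equation, vanishing branching rate, regularization by noise, critical scaling

\section{Introduction}

Dynamic programming yields an optimal feedback when the value function is differentiable, and the Lipschitz constant of its gradient measures how stable that feedback is. For a super-Brownian motion with controlled drift and branching rate $\gamma$, the dynamic programming equation is posed on finite measures:
\begin{equation}\label{hjb}
\partial_tV+\int_{\R^d}\Big[\frac12\Delta\delta V(t,\mu,x)+\frac\gamma2\delta^2V(t,\mu,x,x)+H\big(x,\mu,\nabla\delta V(t,\mu,x)\big)\Big]\mu(dx)=0,\qquad V(T,\cdot)=g.
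\end{equation}
Ocello \cite{Oc} and Li \cite{Li} derived this equation, for more general coefficients, and proved verification theorems that take a smooth solution as a hypothesis. Ocello constructs such a solution for exponential costs without interaction. The comparison theorem of \cite{Li} concerns $\gamma=0$; see \cite{EHLT} for comparison results motivated by mean field branching diffusions.

For $\gamma=0$, Equation \eqref{hjb} is the equation of mean field control. Without convexity its solution can have shocks \cite{BC}, although for smooth data it is regular on an open dense set \cite{CS}. Common noise is known to restore regularity or uniqueness in several related models. These include Wright-Fisher noise on a finite state space \cite{BCCD,CD}, Ornstein-Uhlenbeck noise on a Hilbert space \cite{Del}, and rearranged noise in dimension one \cite{DO}. Equations driven by the Dirichlet-Ferguson Laplacian are treated in Sobolev spaces in \cite{DMS}. None of these results applies to \eqref{hjb}, where the noise changes masses while the control changes positions.

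Our aim is to determine how strongly branching smooths \eqref{hjb} as $\gamma\to0$. Under Assumption \ref{ass}, Theorem \ref{upper} gives a classical solution and a smoothing estimate with constant $\exp(\exp(C/\gamma))$. Theorem \ref{lower} shows by an example that this order cannot be improved. The heuristic reason is a critical scaling. A population started at one point has width $\sqrt t$ at time $t$, so branching moves its first moment by about $\sqrt\gamma\,t$. A bounded drift moves it by about $t$. At every dyadic time scale the noise overcomes the drift with probability about $e^{-c/\gamma}$, and a shock therefore survives through about $e^{c/\gamma}$ scales.

The same scaling prevents us from treating the Hamiltonian as a perturbation. We work with branching particles and show that, at the scale where the Hessian is largest, a drift can be imitated by raising the birth rate on one side of each family and lowering it on the other. This costs a relative entropy of order $1/\gamma$, and leads to a decay of oscillation at the rate $e^{-C/\gamma}$. Several tools are borrowed. The change of birth rates is a particle version of Dawson's Girsanov theorem \cite{Daw}. The integration by parts is of Bismut-Elworthy-Li type \cite{EL}, and the overlap of laws that we use is a quantitative relative of \cite{EP}. Decay of oscillation for a critical Hamilton-Jacobi equation appears in \cite{Sil}, and doubly exponential upper bounds for a critical transport equation in \cite{KNV}.

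Section \ref{sec2} collects notation and facts about branching particles. Section \ref{sec3} states the two theorems and proves the particle estimate. Section \ref{sec4} passes to the limit and identifies the value function. Section \ref{sec5} proves the lower bound.

\section{Notations and Preliminaries}\label{sec2}

Throughout, $d\ge1$, $T>0$ and $0<\gamma\le1$.

\subsection{Space of finite measures and linear derivatives}

Let $M$ be the space of finite measures on $\R^d$, and write $|\mu|=\mu(\R^d)$. The weak topology is metrized by
\[
\mathbf d(\mu,\nu)=\sup\{\la\varphi,\mu-\nu\ra:\ \|\varphi\|_\infty\le1,\ \mathrm{Lip}\,\varphi\le1\}.
\]
If $|\mu|=|\nu|$, then $W_2(\mu,\nu)^2$ is the infimum of $\int|x-y|^2d\pi$ over measures $\pi$ with marginals $\mu$ and $\nu$. The linear derivative is defined by
\[
U(\mu)-U(\nu)=\int_0^1\la\delta U(\nu+\lambda(\mu-\nu),\cdot),\mu-\nu\ra\,d\lambda .
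\]
A continuous function $U$ on $[0,T]\times M$, of polynomial growth in $|\mu|$, is called \emph{classical} if $\partial_tU$, $\delta U$, $\nabla\delta U$, $\nabla^2\delta U$ and $\delta^2U$ exist for $t<T$, are jointly continuous, and are bounded on each set $\{t\le T-1/R,\ |\mu|\le R\}$. This is a local version of the class $C_b^{1,(2,2)}$ of \cite{Li,Oc}.

\subsection{Controlled superprocesses}

Let $\mathbf b_r(x)$ be a bounded predictable random vector field. A \emph{superprocess with drift} $\mathbf b$ is a continuous adapted $M$-valued process, started from a deterministic measure at time $t$, such that for $\varphi\in C_b^2$
\[
\la\varphi,\mu_s\ra-\int_t^s\la\tfrac12\Delta\varphi+\mathbf b_r\cdot\nabla\varphi,\mu_r\ra\,dr
\quad\text{is a martingale with bracket}\quad\gamma\int_t^s\la\varphi^2,\mu_r\ra\,dr .
\]
Its maximal mass has all moments. If $\mathbf b_r(x)=\mathbf b(r,x,\mu_r)$ with $\mathbf b$ bounded and continuous on $[0,T)\times\R^d\times M$, such a process exists on some filtered space, by the usual tightness argument for branching particles \cite{MR,Per}.

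Let $A$ be a compact metric space. Let $b(x,\mu,a)$ and $f(x,\mu,a)$ be continuous, with $b$ bounded and $|f|$ bounded by a polynomial in $|\mu|$. A \emph{control} from $(t,\mu)$ consists of a filtered space, a predictable $A$-valued field $\alpha_r(x)$, and a superprocess from $(t,\mu)$ with drift $b(x,\mu_r,\alpha_r(x))$. The value function is the infimum of
\[
\E\Big[\int_t^T\la f(\cdot,\mu_r,\alpha_r),\mu_r\ra\,dr+g(\mu_T)\Big],
\]
and the Hamiltonian is
\begin{equation}\label{ham}
H(x,\mu,p)=\min_{a\in A}\{b(x,\mu,a)\cdot p+f(x,\mu,a)\}.
\end{equation}
We need the It\^o formula of \cite{Li,Oc} for classical functions, and include the short argument.

\begin{proposition}\label{ito}
If $U$ is classical and $\mu$ has drift $\mathbf b$, then
\[
U(s,\mu_s)-\int_t^s\Big(\partial_tU+\int\big[\tfrac12\Delta\delta U+\mathbf b_r\cdot\nabla\delta U+\tfrac\gamma2\delta^2U(x,x)\big]\mu_r(dx)\Big)dr
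\]
is a local martingale on $[t,T)$.
\end{proposition}
\begin{proof}
Let $\psi_z$, $z\in h\mathbb Z^d$, be the tensor cubic B-splines of mesh $h$, multiplied by a smooth cutoff at distance $1/h$. Put $\Pi\varphi=\sum_z\varphi(z)\psi_z$. These operators are uniformly bounded on $C_b^2$, and $\Pi\varphi_h\to\varphi$ in $C^2_{loc}$ whenever $\varphi_h\to\varphi$ in $C^2_{loc}$. The function $U(t,\sum_z\la\psi_z,\mu\ra\delta_z)$ is a $C^{1,2}$ function of time and finitely many integrals, so the usual It\^o formula applies to it. Localize in time and mass and let $h\to0$, using dominated convergence.
\end{proof}

\subsection{Branching particles}

Fix a small particle mass $\e$ and put $\eb=2\e/\gamma$. A configuration $x=(x_1,\dots,x_n)$ has empirical measure $\mu_x=\e\sum\delta_{x_j}$ and mass $m=m(x)=\e n$. We write $x\oplus y$ for adding particles and $x\ominus j$ for deleting one. By Kantorovich duality, $\mathbf d(\mu_x,\mu_{x'})$ is the minimum, over partial matchings, of $\e$ times the sum of the matched distances and the number of unmatched particles. For fields $\xi=(\xi_j)$ and $\zeta=(\zeta_j)$ set
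\[
\la\xi,\zeta\ra=\e\sum\xi_j\cdot\zeta_j,\qquad\|\xi\|^2=\la\xi,\xi\ra,\qquad\|\xi\|_1=\e\sum|\xi_j| .
\]

In the \emph{free system} the particles follow independent Brownian motions $W$, split at rate $1/\eb$ and die at rate $1/\eb$. Its semigroup is $P_r$ and its generator is
\[
\cL v=\frac12\sum_j\Delta_jv+\frac1\eb\sum_j\big[v(x\oplus x_j)+v(x\ominus j)-2v(x)\big].
\]
The descendants of particle $i$ form \emph{family} $i$, and $j\succ i$ means that $j$ is one of them. Their number at time $r$ is $Z_i(r)$ and their mass is $m_i(r)=\e Z_i(r)$. The $Z_i$ are independent martingales of mean one. We have $\PP(Z_i(r)>0)=\eb/(\eb+r)$, and given survival $Z_i(r)$ is geometric with mean $1+r/\eb$. For a time horizon $s$ put $\bar m_i=\sup_{r\le s}m_i(r)$. Doob's inequality gives
\begin{equation}\label{doob}
\E\,\bar m_i^2\le4\e(\e+s).
\end{equation}
Fields are inherited: a particle carries the vector of its ancestor. Then $\|\zeta_r\|^2$ is a martingale.

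If $m(x)\le R$, then uniformly in small $\e$,
\begin{equation}\label{tail}
\PP\big(\text{the mass moves by }1/2\text{ before time }r\big)\le C_Rr^{12}.
\end{equation}
This follows, even with $1/4$ in place of $1/2$, from the exponential martingales of the mass with parameters $\pm48\log(1/r)$. The same bound holds for the mass at time $r$ conditionally on the survival of one or two given families, because those families then have geometric sizes.

A displacement of the initial particles can be produced by shifting only the surviving lineages. Given $s>0$, a field $\zeta$ and the genealogy up to time $s$, define
\[
\psi_j(r)=\frac2s\,\zeta_j\int_0^{r\wedge(s/2)}\1\{\text{the ancestor of $j$ at time $r'$ has descendants at time $s$}\}\,dr' .
\]
Then $\psi_j(r)\in[0,1]\zeta_j$, and $\psi_j(s)=\zeta_j$ for every particle alive at time $s$. Let $I$ be the squared Cameron-Martin norm of $\psi$ and $G=\int\dot\psi\cdot dW$, both summed over the edges of the genealogy. Given the genealogy, $G$ is centered Gaussian with variance $I$. We call $G$ the \emph{weight} of $(\zeta,s)$. If $n_i$ counts the members of family $i$ at time $s/2$ with descendants at time $s$, then
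\begin{equation}\label{weight}
I\le\frac2s\sum_i|\zeta_i|^2n_i,\qquad\E n_i=\frac{\eb}{\eb+s/2},\qquad\E G^2=\E I\le\frac{8\|\zeta\|^2}{\gamma s^2}.
\end{equation}
Given survival, $n_i$ is geometric with mean at most $2$.

For a symmetric function $v$ of configurations put $p_j=\e^{-1}\nabla_jv$, $Q_{jl}=\nabla_lp_j$ and $(Q\zeta)_j=\sum_lQ_{jl}\zeta_l$. The operator $Q$ is symmetric. Define
\begin{gather*}
N_1=\max_j|Q_{jj}|,\qquad N_2=\max_j\Big(\frac1\e\sum_{l\ne j}|Q_{jl}|^2\Big)^{1/2},\qquad N_3=\frac1\e\max_{l\ne j}|Q_{jl}|,\\
N_4=\frac1\e\sup_{j,y}|p_j(x\oplus y)-p_j(x)|,\qquad\cN=\max\big(N_1^2,\,N_2,\,N_3^{2/3},\,N_4\big).
\end{gather*}
Thus $|(Q\zeta)_j|\le N_1|\zeta_j|+N_2\|\zeta\|$. Up to a dimensional factor, $N_2$ is the supremum of $|(Q\zeta)_j|$ over $j$ and over $\|\zeta\|\le1$ with $\zeta_j=0$.

\begin{lemma}\label{free}
Let $|\varphi|$ be bounded by a fixed polynomial in the mass, $m(x)\le R$ and $0<r\le T$. The quantities $N_1,\dots,N_4$ of $P_r\varphi$ at $x$ are at most $Cr^{-3}$. They are at most $C$ if $\varphi$ vanishes where $|m-m(x)|\le3/4$. Here $C$ may depend on $\gamma$, but not on $\e$.
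\end{lemma}
\begin{proof}
By the Cameron-Martin formula, differentiating in the direction $\zeta$ inserts the weight $G$ of $(\zeta,r)$ in the expectation. Differentiating twice inserts $G^2-I$, or $GG'$ for two directions with disjoint supports. The weight of a direction carried by one particle vanishes unless its family survives. So does the effect of adding a particle. Survival has probability at most $C\e/r$, and given survival the weight has all $L^q$ norms $O(r^{-1/2})$. Together with \eqref{weight}, this bounds each $N_k$ by $Cr^{-3}$ times the $L^2$ norm of the bound on $|\varphi|$, conditioned on the survival of one or two families. That norm is bounded, and in the second case it is $O(r^3)$ by \eqref{tail}.
\end{proof}

The next lemma says that a family is spread out in every direction.

\begin{lemma}\label{scatter}
Let $h\ge\eb$ and $r\in[h,2h]$. Let $y_1,\dots,y_Z$ be the positions at time $r$ of one free family, $\bar y$ their mean, and $\Sigma=\sum_j(y_j-\bar y)^{\otimes2}$. There is an event $\mathcal G_r$, determined by the genealogy up to time $r$, on which $\Sigma$ is almost surely invertible, such that with $C=C(d)$
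\[
\E\big[(Z^2\operatorname{tr}\Sigma^{-1})^q;\mathcal G_r\big]\le C\eb^{\,1-q}/h\quad(q=1,2),\qquad\E[Z;\mathcal G_r^c]\le C\eb^{\,2}/h^2 .
\]
\end{lemma}
\begin{proof}
For $\eb\le u\le h$, divide the particles into blocks according to their ancestor at time $r-u$. Given survival, the number of blocks is geometric with parameter $(\eb+u)/(\eb+r)$. It therefore takes each positive value with probability at most $C\eb u/h^2$. Given their number, the blocks are independent families of age $u$ conditioned to survive.

Call a block \emph{thick} if it has a single ancestor at time $r-u/2$ and at least $u/(2\eb)$ members. This has probability at least $1/(2e)$. Let $\mathcal A_u$ be the event that there are at least $d+5$ thick blocks. Given $n$ blocks, $\mathcal A_u^c$ has probability exponentially small in $n$. The Cauchy-Schwarz inequality and summation over $n$ give
\begin{equation}\label{thin}
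\E[Z^{2q};\mathcal A_u^c]\le C\,\frac{\eb u}{h^2}\Big(\frac u\eb\Big)^{2q}.
\end{equation}
On $\mathcal A_u$ choose $d+5$ thick blocks. Condition on everything except the increments of their single ancestors over $[r-u,r-u/2]$. Their barycenters $c_b$ are then independent Gaussian vectors with covariance $(u/2)\mathrm{Id}$, and
\[
\Sigma\ge\frac u{2\eb}\sum_b(c_b-\bar c)^{\otimes2}.
\]
A diagonal entry of the inverse of the last sum is the reciprocal of a squared distance in $\R^{d+5}$. It is the distance from one coordinate of $(c_b)_b$ to the span of the other coordinates and the constant vector. Its square stochastically dominates $(u/2)\chi_5^2$. Hence, given the genealogy, $\E(\operatorname{tr}\Sigma^{-1})^q\le C(\eb/u^2)^q$ on $\mathcal A_u$.

Let $\mathcal G_r$ be the union of the $\mathcal A_u$ over $u=2^{-l}h\ge\eb$, and split it according to the largest such $u$ for which $\mathcal A_u$ occurs. By \eqref{thin} at $2u$, or by the geometric law of $Z$ when $u=h$, each piece contributes at most $C\eb^{\,1-q}u/h^2$. Summing gives the first bound. The second is \eqref{thin} for the smallest $u$.
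\end{proof}

\section{The smoothing estimate}\label{sec3}

\subsection{Main results}

\begin{assumption}\label{ass}
There are $C_0,\kappa\ge0$ such that:
\begin{itemize}
\item[(i)] $|g(\mu)-g(\nu)|\le C_0(1+|\mu|+|\nu|)^\kappa\,\mathbf d(\mu,\nu)$.
\item[(ii)] The derivatives $\nabla_xH$, $\nabla_pH$, $\delta H(x,\mu,p,y)$ and $\nabla_y\delta H$ exist. On each set $\{|\mu|,|p|\le R\}$ they are bounded and Lipschitz in all variables, with the metric $\mathbf d$ for $\mu$.
\item[(iii)] $|\nabla_pH|\le C_0$ and $|H|+|\nabla_xH|+(1+|\mu|)(|\delta H|+|\nabla_y\delta H|)\le C_0\big((1+|\mu|)^\kappa+|p|\big)$.
\end{itemize}
\end{assumption}

For example, \eqref{ham} satisfies (ii) and (iii) when $A\subset\R^d$ is compact and convex, $b=b_0(x)+a$ and $f=\frac12|a|^2+f_0(x,k*\mu(x))$, with $b_0,f_0,k\in C_b^2$. The first theorem does not require $H$ to have the form \eqref{ham}.

\begin{theorem}[Upper bound]\label{upper}
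Under Assumption \ref{ass}, Equation \eqref{hjb} has a unique classical solution $V$ for each $\gamma\in(0,1]$. Let $K_R(\gamma)$ be the smallest constant such that
\begin{equation}\label{est}
|\nabla\delta V(t,\mu,x)-\nabla\delta V(t,\nu,y)|\le\frac{K_R(\gamma)}{T-t}\big(|x-y|+W_2(\mu,\nu)\big)
\end{equation}
for all $t<T$, $x,y\in\R^d$ and $|\mu|=|\nu|\le R$. There is $C$, depending only on $R,d,T,H,g$, such that
\[
K_R(\gamma)\le\exp(\exp(C/\gamma)).
\]
For all $|\mu|,|\nu|\le R$, the left side of \eqref{est} is also at most $\exp(\exp(C/\gamma))(T-t)^{-3/2}(|x-y|+\mathbf d(\mu,\nu))$.
\end{theorem}

\begin{theorem}[Lower bound]\label{lower}
Let $A=[-1,1]$, $b=ae_1$, $f=a^2/2$ and $g(\mu)=-|\int\sin x_1\,\mu(dx)|$, where $x_1$ is the first coordinate. Then Assumption \ref{ass} holds, and for all sufficiently small $\gamma$,
\[
K_1(\gamma)\ge\exp\big(\exp(1/(40\gamma))\big).
\]
\end{theorem}

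The rest of this section proves the particle version of \eqref{est}.

\subsection{The particle equation}

Let $U_0,U_1,\dots$ be independent with a common smooth, compactly supported density. Put
\[
H_j(x,p)=\E H(x_j+\e U_j,\mu_{x+\e U},p+\e U_0),\qquad g_\e(x)=\E g(\mu_{x+\e U}).
\]
These functions are smooth and keep the bounds that the chain rule gives from Assumption \ref{ass}. For small $\delta>0$ take a smooth cutoff $\chi(t,m)\in[0,1]$ with $|\partial_m\chi|\le2\delta$. We require $\chi=1$ if $t\le T-3\delta$ and $m\le1/\delta$, and $\chi=0$ if $t\ge T-2\delta$ or $m\ge2/\delta$. Consider
\begin{equation}\label{pe}
(\partial_t+\cL)v+S=0,\qquad S=\chi\,\e\sum_jH_j(x,p_j),\qquad v(T)=g_\e .
\end{equation}
Set $\alpha_j=\chi\nabla_pH_j(x,p_j)$ and $F_j=\chi\sum_l(\nabla_{x_j}H_l)(x,p_l)$. Let $X$ be the particle system with the bounded drift $\alpha$. Processes started at $(t,x)$ are indexed by the elapsed time $r$, and functions along them are evaluated at time $t+r$.

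Displacement along an inherited field commutes with $\cL$. Differentiating \eqref{pe} once, and using the symmetry of $Q$, shows that along $X$
\begin{equation}\label{mart}
\la p,\xi\ra\ \text{ has drift }-\la F,\xi\ra,\qquad\text{so}\qquad\Psi_i(r)=\sum_{j\succ i}p_j(X_r)+\int_0^r\sum_{j\succ i}F_j\,dr'
\end{equation}
is a local martingale. By the next lemma it is a martingale.

\begin{lemma}\label{exist}
Equation \eqref{pe} has a symmetric solution, smooth with bounded derivatives for each number of particles. With $C$ independent of $\e,\delta,\gamma$,
\[
|p_j|\le C(1+m)^\kappa,\qquad|v(x\oplus y)-v(x)|\le C\e(1+m)^\kappa,\qquad|v|\le C(1+m)^{\kappa+1}.
\]
\end{lemma}
\begin{proof}
First impose $v=0$ on configurations with $\bar n$ particles. This gives a finite parabolic system whose nonlinearity is Lipschitz in $(v,\nabla v)$. Picard iteration and Schauder estimates give a smooth solution. We have $|F_j|\le C((1+m)^\kappa+\max_l|p_l|)$ and $\E[Z_i(r)(1+m_r)^\kappa]\le C(1+m_0)^\kappa$. So \eqref{mart} and Gronwall's lemma give the first bound, and Duhamel's formula gives the third. Neither depends on $\bar n$. Schauder estimates and a diagonal argument let $\bar n\to\infty$.

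For the second bound consider $v(x\oplus\omega)-v(x)$. Let $\omega$ be a free family from $y$. Give particle $j$ of $x$ the drift obtained by averaging $\chi\nabla_pH_j(x,\cdot)$ between $p_j(x)$ and $p_j(x\oplus\omega)$. This absorbs the terms containing the difference of these gradients. By (iii) and $m|\partial_m\chi|\le4$, the remaining drift is at most $C(1+m+m_\omega)^\kappa m_\omega$, and so is the terminal value. Take expectations.
\end{proof}

\subsection{A local improvement}

\begin{proposition}\label{local}
For each $R$ there is $C_*$, independent of $\gamma,\e,\delta$, with the following property. Put $\theta=\theta_R=\exp(\exp(C_*/\gamma))$. Let $B\ge\theta$, $\e\le B^{-2}$, $\rho=(\theta/B)^{1/2}$, $t_0+\rho^2\le T$ and $m(x^0)\le R$. Define
\[
\cC_\lambda=\{(t,x):\ t_0\le t\le t_0+\lambda\rho^2,\ m(x)\le m(x^0)+\lambda\rho\}.
\]
If $\cN\le B$ on $\cC_1$, then $\cN(t_0,x^0)<B/8$.
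\end{proposition}

We assume these hypotheses throughout this subsection. Constants $C$ depend only on $R$ and the data, and $a\lesssim b$ means $a\le C\gamma^{-C}b$. The constant $C_*$ is chosen last.

On $\cC_1$ each of $\varphi=p,\alpha,F$ is bounded by $C$ and satisfies
\begin{equation}\label{coef}
|\nabla_l\varphi_j|\le C(|Q_{jl}|+\1_{l=j}+\e B),\qquad\sum_l|\nabla_l\varphi_j|\le CB,\qquad|\varphi_j(x\oplus y)-\varphi_j(x)|\le C\e B.
\end{equation}
Write $\hat\xi_j=|\xi_j|+|(Q\xi)_j|$. Differentiating \eqref{pe} twice shows that along $X$, inside $\cC_1$,
\begin{equation}\label{ric}
\big|\text{drift of }\la Q\zeta,\xi\ra\big|\le C\big(\la\hat\xi,\hat\zeta\ra+\|\hat\xi\|_1\|\hat\zeta\|_1\big).
\end{equation}
Indeed, the third derivatives of $v$ coming from $S$ are exactly the transport term of $X$. A \emph{unit field on family $i$} equals a fixed unit vector there and zero elsewhere. For such a field, separating the diagonal of $Q$ and using its symmetry gives
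\begin{equation}\label{unit}
\hat\xi\le2\sqrt B\,\1_{\text{family }i}+\xi^\circ,\qquad\|\xi^\circ\|\le Bm_i,\qquad\max_j\xi^\circ_j\le B^{3/2}m_i,\qquad\|\hat\xi\|_1\le CBm_i .
\end{equation}

All time horizons below satisfy $s\le\theta^{1/4}/B$. Let $\tau$ be the first time the total mass of the families under consideration has increased by $\theta^{-1/8}\rho/2$. It depends only on the genealogy. Up to time $\tau\wedge s$, a system started in $\cC_\lambda$ stays in $\cC_{\lambda+\theta^{-1/8}}$, even with one more particle. For any set $\mathcal I$ of at most two initial particles,
\begin{equation}\label{exit}
\E\Big[\prod_{i\in\mathcal I}Z_i(\tau\wedge s);\ \tau\le s\Big]\le C\theta^{-1/2}.
\end{equation}
To see this, bias the law by $\prod_{\mathcal I}Z_i(s)$. The other families keep their law, and Doob's inequality applies to their mass. For $i\in\mathcal I$ the biased mean of $\bar m_i$ is at most $4(\e+s)$ by \eqref{doob}, and Markov's inequality applies. We also use repeatedly that, given the other families, $\prod_{\mathcal I}Z_i$ is a martingale of mean one and $\tau$ is a stopping time.

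\begin{lemma}\label{small}
On $\cC_{0.8}$ we have $N_3\lesssim\theta^{-1/8}B^{3/2}$ and $N_1\lesssim\theta^{-1/24}\sqrt B$.
\end{lemma}
\begin{proof}
Start in $\cC_{0.9}$, and let $\xi,\zeta$ be unit fields on families $i\ne k$. By \eqref{ric} and \eqref{unit}, the drift of $\la Q\zeta,\xi\ra$ is at most $CB^2m_im_k$. Its value is at most $\min(Bm_i\sqrt{m_k},B^{3/2}m_im_k)$. Since family $k$ survives with probability $\lesssim\e/s$, we have $\E\sqrt{m_k(s)}\lesssim\e/\sqrt s$. Stopping at $\tau\wedge s$ gives
\[
\e^{-1}|Q_{ik}|\lesssim Bs^{-1/2}+\theta^{-1/2}B^{3/2}+B^2s .
\]
The choice $s=\theta^{1/4}/B$ proves the first bound on $\cC_{0.9}$.

Now start in $\cC_{0.8}$. For $j$ alive at time $r$, and at later times,
\begin{equation}\label{square}
\sum_{l\succ j}|p_l|^2=\sum_{l\succ j}|p_l-p_j(X_r)|^2+\sum_{l\succ j}\big(2p_l\cdot p_j(X_r)-|p_j(X_r)|^2\big).
\end{equation}
At time $r$ the first sum on the right has drift at least $|Q_{jj}|^2$, and by \eqref{mart} the second has drift $-2p_j\cdot F_j$. Therefore $\E\int_0^{\tau\wedge s}\sum_{j\succ i}|Q_{jj}|^2dr\le C$.

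Take $\xi,\zeta$ to be unit fields on the same family $i$. The drift of $\la Q\zeta,\xi\ra$ is at most $C(Bm_i+B^2m_i^2)$, and its value is at most $\e\sum_{j\succ i}|Q_{jj}|+N_3m_i^2$. Stop at $\tau\wedge r$ and average over $r\in[0,s]$, with $s\ge1/B$. This gives
\[
|Q_{ii}|\lesssim s^{-1/2}+\theta^{-1/2}\sqrt B+\theta^{-1/8}B^{3/2}s+B^2s^2 .
\]
Take $s=\theta^{1/12}/B$.
\end{proof}

\begin{lemma}\label{bismut}
Let $(t,x)\in\cC_{0.9}$, $\theta^{-1/4}\le c\le1$ and $s=c/B$. If $G$ is the weight of $(\zeta,s)$, then
\[
\big|(Q\zeta)_i-\E[\Psi_i(\tau\wedge s)G]\big|\lesssim cB\,(\|\zeta\|+|\zeta_i|).
\]
\end{lemma}
\begin{proof}
Condition on the genealogy. Start $X$ at $x+a\zeta$, drive it by $W-a\psi$, and compensate with the density $\exp(aG-a^2I/2)$. Differentiate $p_i=\E\Psi_i(\tau\wedge s)$ at $a=0$. The difference in the statement is the expected derivative of $\Psi_i(\tau\wedge s)$ along $J=\partial_aX$.

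By \eqref{coef}, along each lineage the time derivative of $J_j-(\zeta_j-\psi_j)$ is at most $CB(|J_j|+\|J\|)$. Put $\Theta^2=s^{-1}\int_0^{\tau\wedge s}\|\zeta_r\|^2dr$. Gronwall's lemma, first along lineages and then for $\|J\|$, gives
\[
|J_j-(\zeta_j-\psi_j)|\le Cc\,(|\zeta_j|+\Theta).
\]
Since $\psi(s)=\zeta$, the derivative of $p_j$ at time $\tau\wedge s$, for $j\succ i$, is at most
\[
CB\,(c+\1_{\tau\le s})\,(|\zeta_i|+\Theta+\|\zeta_{\tau\wedge s}\|).
\]
The derivative of $F_j$ at time $r$ is at most $CB(|\zeta_i|+\Theta+\|\zeta_r\|)$, and it is integrated over a time $s\le c$. Up to $\tau$, family $i$ contributes at most $C|\zeta_i|^2$ to $\|\zeta_r\|^2$. The rest is a martingale independent of $Z_i$. Hence $\E[Z_i(\tau\wedge r)(\Theta^2+\|\zeta_{\tau\wedge r}\|^2)]\le C(\|\zeta\|^2+|\zeta_i|^2)$ for $r\le s$. Conclude with the Cauchy-Schwarz inequality and \eqref{exit}.
\end{proof}

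The next lemma relates births to displacements. Suppose $\max_j|\xi_j|\le1$, and set
\[
q(y)=\sum_l\xi_l\cdot\big(p_l(x\oplus y)-p_l(x)\big).
\]
When particle $j$ splits, $\la p,\xi\ra$ changes by $\e(q(x_j)+O(1))$. Its gradient in $x_j$ is $\e(Q\xi)_j$.

\begin{lemma}\label{affine}
On $\cC_{0.7}$, for all $y$ and $j$, we have $|\nabla q(y)|\le CB$ and
\[
|\nabla q(y)-(Q\xi)_j|\lesssim\theta^{-1/48}B\,\big(1+\sqrt B\,|y-x_j|\big).
\]
\end{lemma}
\begin{proof}
By symmetry of $Q$, $\nabla q(y)=\sum_{l\le n}Q_{n+1,l}(x\oplus y)\xi_l$. This gives the first bound. Let $x'$ be $x$ with $x_j$ moved to $y$, and let $x''=x'\oplus x_j$, which is $x\oplus y$ relabeled. Let $\zeta$ equal $\xi$, except that it vanishes on particle $j$ and on the added particle. Up to errors at most $\sqrt B$, we must compare $(Q\zeta)_j$ at $x$ and at $x''$.

Apply Lemma \ref{bismut} at $x$, $x'$ and $x''$ with the same noise and with the stopping time $\tau$ of the largest system. The three weights coincide. This common $G$ is independent of family $j$ and of the added family $\omega$, and $\E|G|\lesssim B/c$.

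Put $\ell=|y-x_j|$. By \eqref{coef} and Gronwall's lemma, corresponding particles of the systems from $x$ and $x'$ stay within $C\ell$. By Lemma \ref{small}, outside family $j$ their distance is $\lesssim\theta^{-1/8}\sqrt B\,\ell\,\bar m_j$. On family $j$ the values of $p$ and $F$ therefore differ by $\lesssim\theta^{-1/24}\sqrt B\,\ell\,(1+B\bar m_j)$. For the systems from $x'$ and $x''$, the positions differ by at most $CB\int_0^rm_\omega$. The values of $p$ and $F$ then differ by at most $CB(m_\omega+B\int_0^rm_\omega)$.

Sum over family $j$, condition on the remaining families and use \eqref{doob}. The two values of $(Q\zeta)_j$ differ by
\[
\lesssim cB+\big(\theta^{-1/24}\sqrt B\,\ell+\e B\big)B/c .
\]
Take $c=\theta^{-1/48}$.
\end{proof}

We come to the main step. For configurations with equally many particles let
\[
\Omega(\lambda,h)=\sup\big\{\|p(t,x)-p(t,x')\|_1:\ (t,x)\in\cC_\lambda,\ \|x-x'\|\le h\big\}.
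\]

\begin{lemma}[Decay of oscillation]\label{osc}
Let $\eta=e^{-C_1/\gamma}$ with $C_1$ large enough, and let $C_*$ be large in terms of $C_1$. If $\lambda\le0.6$, $1\le hB\le\theta^{1/200}$ and $L\ge1/\eta$, then
\[
\Omega(\lambda,h)\le(1-\eta)\,\Omega(\lambda+\theta^{-1/8},2Lh)+\eta^{-1}\big(L^{-1}+\theta^{-1/200}\big).
\]
\end{lemma}
\begin{proof}
Fix $x,x'$ as in the definition of $\Omega(\lambda,h)$ and a field with $\max|\xi_j|\le1$. Put $w=\la p,\xi\ra$, $\lambda'=\lambda+\theta^{-1/8}$ and $\Omega'=\Omega(\lambda',2Lh)$. We must bound $w(x)-w(x')$.

Construct $Y$ from $x$ and $Y'$ from $x'$ with the same genealogy and Brownian motions. On $[0,h]$ their drifts are $\alpha(Y)$ and $\alpha(Y')$. On $[h,2h]$ they are $0$ and $\alpha(Y')-\alpha(Y)$. Since the drifts are bounded,
\begin{equation}\label{dist}
\E\|Y_\sigma-Y'_\sigma\|^2\le Ch^2\qquad\text{for every stopping time }\sigma\le2h .
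\end{equation}

\emph{Step 1: overlap.} Consider a configuration $z$ at time $t+2h$, together with its field $\xi$. Call it \emph{high} if it lies in $\cC_{\lambda'}$ and $w(z)-w(z')>\Omega'/2$ for some $z'$ with $\|z-z'\|\le Lh$. Define \emph{low} in the same way with $-w$. By the definition of $\Omega'$, no configuration is both.

Let $\bar Y$ follow $Y'$ up to time $h$ and be free afterwards. Given the past at time $h$ and the whole genealogy, $\bar Y_{2h}$ is obtained from $Y_{2h}$ by the shift $\psi$ of $(Y'_h-Y_h,h)$. The two conditional laws have relative entropy at most $I/2$, and $\E I\le C/\gamma$ by \eqref{weight} and \eqref{dist}. The Bretagnolle-Huber inequality $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{Ent}(P|P')}$ and Jensen's inequality give
\[
\PP(Y_{2h}\text{ is not high})+\PP(\bar Y_{2h}\text{ is not low})\ge2\pi,\qquad\pi:=e^{-C/\gamma}.
\]
Replacing $(x,x',\xi)$ by $(x',x,-\xi)$ exchanges the two terms and preserves $w(x)-w(x')$. So we may assume that the first term is at least $\pi$.

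\emph{Step 2: replacing the drift by births.} Let $y_j$ be the Brownian displacement along the lineage of $j$ since time $0$. For $r\in[h,2h]$ and each family $k$ for which the event $\mathcal G_r$ of Lemma \ref{scatter} occurs, define
\[
\beta_j=(y_j-\bar y_k)\cdot\Sigma_k^{-1}\sum_{l\succ k}\alpha_l(Y),\qquad j\succ k .
\]
Put $\beta_j=0$ otherwise, and for $r<h$. For these good families,
\begin{equation}\label{dipole}
\sum_{j\succ k}\beta_j=0,\qquad\sum_{j\succ k}\beta_jy_j=\sum_{j\succ k}\alpha_j(Y),\qquad\sum_{j\succ k}\beta_j^2\le CZ_k^2\operatorname{tr}\Sigma_k^{-1}.
\end{equation}
Lemma \ref{scatter} gives $\E\|\beta\|^2\le C/h$. It also bounds $\int_h^{2h}\|\beta\|^2dr$ by a sum of independent variables with total mean at most $C$ and total variance at most $Ch$. Hence this integral is below a constant $C_2$, independent of $\gamma$, outside an event of probability $Ch$. At times when $\|\beta\|^2>\gamma^2/(16\e)$ we reset $\beta$ to zero. At any given time this has probability $\lesssim\e/h$, and it ensures $|\eb\beta_j|\le1/2$.

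Suppose that particle $j$ splits at rate $1/\eb+\beta_j$, with left limits taken in $\beta$. For $z=Y$ or $z=Y'$, the drift of $w(z)$ is $O(1)$ on $[0,h]$. On $[h,2h]$ it is
\begin{equation}\label{drift}
\e\sum_j\beta_j\,q(z_j)-\la\alpha(Y),Q(z)\xi\ra+O(1+\|\beta\|),
\end{equation}
where $q$ is taken at the configuration $z$. Let $z^0_k$ be the initial position of the ancestor of $j$, so that $z_j=z^0_k+y_j+O(h)$. Put $u_j=|y_j|+h$. Before $\tau$, Lemma \ref{affine} gives
\begin{align*}
|\nabla q(z^0_k)-(Q\xi)_j|&\lesssim\theta^{-1/48}B(1+\sqrt B\,u_j),\\
|q(z_j)-q(z^0_k)-\nabla q(z^0_k)\cdot y_j|&\lesssim\theta^{-1/48}B(1+\sqrt B\,u_j)u_j+Bh .
\end{align*}
By \eqref{dipole}, the leading terms in \eqref{drift} cancel in each good family. The other families contribute at most $CB$ times their mass, and at a reset time the contribution is at most $CB$.

Let $\mathcal D$ be the drift of $w(Y)-w(Y')$ computed with the modified rates. We estimate it under the original law, where $\E\,\e\sum_ju_j^n\le Ch^{n/2}$ for $n\le4$. The Cauchy-Schwarz inequality gives
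\[
\E\int_0^{\tau\wedge2h}|\mathcal D|\,dr\lesssim(\theta^{-1/48}+B^{-1/2})(hB)^{3/2}+\e B\lesssim\theta^{-1/100}.
\]
Let $\sigma$ be the minimum of $2h$, $\tau$, the time when $\int\|\beta\|^2$ reaches $C_2$, and the time when $\int|\mathcal D|$ reaches $\theta^{-1/200}$. Then $\PP(\sigma<2h)\lesssim\theta^{-1/200}$.

\emph{Step 3: change of measure.} Let $\tilde\PP$ be the law with the modified rates up to time $\sigma$. Its density $\mathcal E$ is the stochastic exponential of a martingale with jumps $\eb\beta_j\in[-\frac12,\frac12]$ and predictable bracket $(2/\gamma)\int\|\beta\|^2\le2C_2/\gamma$. Therefore $\E\mathcal E^2+\E\mathcal E^{-1}\le e^{C/\gamma}$, and for every event $E$,
\[
e^{-C/\gamma}\,\PP(E)^2\le\tilde\PP(E)\le e^{C/\gamma}\,\PP(E)^{1/2}.
\]
Let $E_1=\{\|Y_\sigma-Y'_\sigma\|\le Lh\}$ and $E_2=E_1\cap\{\sigma=2h,\ Y_{2h}\text{ is not high}\}$. By \eqref{dist} and Steps 1 and 2, $\PP(E_1^c)\le C/L^2$ and $\PP(E_2)\ge\pi/2$. The difference $w(Y_\sigma)-w(Y'_\sigma)$ is at most $\Omega'/2$ on $E_2$, at most $\Omega'$ on $E_1$, and at most $C$ always. Hence
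\[
w(x)-w(x')\le\tilde\E\big[w(Y_\sigma)-w(Y'_\sigma)\big]+\theta^{-1/200}\le\big(1-\tfrac12\tilde\PP(E_2)\big)\Omega'+C\tilde\PP(E_1^c)+\theta^{-1/200}.
\]
Since $\tilde\PP(E_2)\ge e^{-C/\gamma}$ and $\tilde\PP(E_1^c)\le e^{C/\gamma}/L$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
Iterate Lemma \ref{osc} $n=\lceil\eta^{-2}\rceil$ times with $L=\eta^{-3}$, starting from $\lambda=0.5$ and $h=1/(\eta B)$. This is allowed if $(2L)^n/\eta\le\theta^{1/200}$, which also gives $n\theta^{-1/8}\le0.1$. The condition holds for large $C_*$, and it is the source of the double exponential. We obtain
\begin{equation}\label{flat}
\Omega\big(0.5,1/(\eta B)\big)\le C\eta .
\end{equation}
It remains to turn \eqref{flat} into bounds on $N_2$ and $N_4$.

\emph{Step 1: the operator norm on $\cC_{0.4}$.} Let $\|\zeta\|\le1$, $\max|\xi_j|\le1$, $w=\la p,\xi\ra$ and $s=c/B$. Summing Lemma \ref{bismut} over $i$ gives $|\la Q\zeta,\xi\ra-\E[w(X_{\tau\wedge s})G]|\lesssim cB$. The event $\{\sqrt I\le cB\}$ contributes at most $CcB$ to this expectation. On its complement, let $\hat X$ be driven by $W-2(G/I)\psi$. Given the genealogy, this reflection preserves the law of $W$ and changes the sign of $G$. We may therefore replace $w(X)$ by $(w(X)-w(\hat X))/2$.

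At time $\tau\wedge s$ we have $\|X-\hat X\|\le2\|\zeta_{\tau\wedge s}\|\,|G|/I+Cs$. The event that $\sqrt I>cB$ and this distance exceeds $1/(\eta B)$ has probability at most $C\eta/c$. By \eqref{flat}, \eqref{weight} and the Cauchy-Schwarz inequality, $|\la Q\zeta,\xi\ra|\lesssim cB+\eta^{1/2}c^{-3/2}B$. With $c=\eta^{1/5}$ this gives $\|Q\zeta\|_1\lesssim\eta^{1/5}B$. Since $\|Q\zeta\|^2\le\sqrt B\|Q\zeta\|+B\|Q\zeta\|_1$, we conclude that for all $\zeta$
\begin{equation}\label{op}
\|Q\zeta\|\lesssim\eta^{1/10}B\|\zeta\|.
\end{equation}

\emph{Step 2: $N_2$ on $\cC_{0.3}$.} Let $\|\zeta\|\le1$ with $\zeta_i=0$, and let $\xi$ be a unit field on family $i$. By \eqref{ric}, \eqref{unit} and \eqref{op}, the drift of $\la Q\zeta,\xi\ra$ is $\lesssim\eta^{1/10}B^2m_i\|\zeta_r\|$. Take $c=\eta^{1/40}$, $s=c/B$ and $n=\lceil c^{-4}\rceil$. For $r\in\{0,s,\dots,(n-1)s\}$, stopping at $\tau\wedge r$ gives
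\[
|(Q\zeta)_i|\lesssim\E\Big[\sum_{j\succ i}|(Q\zeta_r)_j|;\ \tau>r\Big]+cB .
\]
Apply Lemma \ref{bismut} at time $r$ to each $j\succ i$. The weight is centered and independent of the descendants of $j$. We may thus subtract $p_j(X_r)$ from each term $p_l$ in $\Psi_j$. With \eqref{exit} this yields
\[
|(Q\zeta_r)_j|\lesssim\Big(\frac Bc\,(D_j+\theta^{-1/2})^{1/2}+cB\Big)\|\zeta_r\|,\qquad D_j=\E\Big[\sum_{l\succ j}|p_l(X_{r+s})-p_j(X_r)|^2\,\Big|\,\mathcal F_r\Big].
\]
By \eqref{square}, \eqref{mart} and Lemma \ref{exist}, the sum of $\E\sum_{j\succ i}D_j$ over the $n$ values of $r$ telescopes up to $O(ns)$, and is at most $C$. Choose $r$ for which the term is at most $C/n\le Cc^4$. Since $\E[Z_i(r)\|\zeta_r\|^2]\le1$, we get $N_2\lesssim cB=\eta^{1/40}B$.

\emph{Step 3: $N_4$ at $(t_0,x^0)$.} Run the system with drift $\alpha$ from $x^0\oplus y$, and write it as $z\oplus\omega$, where $\omega$ is the family of $y$. Let $w=\la p,\xi\ra$ for a unit field on family $i$. By \eqref{mart}, the drift of $w(z\oplus\omega)-w(z)$ is
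\[
\la F(z)-F(z\oplus\omega),\xi\ra+\la\alpha(z)-\alpha(z\oplus\omega),Q(z)\xi\ra .
\]
By \eqref{coef} and Step 2, its absolute value is $\lesssim\eta^{1/40}B^2m_im_\omega$. The difference itself is at most $Cm_i\min(1,Bm_\omega)$, and $\omega$ survives to time $s$ with probability $\lesssim\e/s$. Hence $N_4\lesssim s^{-1}+\theta^{-1/2}B+\eta^{1/40}B^2s$. Taking $s=\eta^{-1/80}/B$ gives $N_4\lesssim\eta^{1/80}B$.

With Lemma \ref{small}, we have $\cN(t_0,x^0)\le C\gamma^{-C}(\eta^{1/80}+\theta^{-1/12})B$, where $C$ does not depend on $C_1$ or $C_*$. Choose $C_1$ and then $C_*$ so large that this is less than $B/8$ for all $\gamma\le1$.
\end{proof}

\subsection{The uniform estimate}

\begin{proposition}\label{uniform}
For small $\delta$ there is $\e(\delta,\gamma)>0$ such that, for $\e\le\e(\delta,\gamma)$ and $R\le1/\delta$,
\[
\cN(t,x)\le\frac{\theta_{R+1}}{\min(1,T-\delta-t)}\qquad\text{whenever }t<T-\delta,\ m(x)\le R .
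\]
\end{proposition}
\begin{proof}
We first find a bound that depends on $\delta$ but not on $\e$. Consider the region $t\le T-\delta$, $m\le2/\delta+2$. Its \emph{collar} is the part where $t\ge T-2\delta$ or $m\ge2/\delta+1$. Since
\[
v(t)=P_{T-t}g_\e+\int_0^{T-t}P_rS(t+r)\,dr,
\]
Lemma \ref{free} and the support of $\chi$ give $\cN\le C_\delta$ on the collar. Put $B_\delta=\max(4C_\delta,\theta_{2/\delta+2}/\delta)$ and let $\e\le(8B_\delta)^{-2}$. The supremum of $\cN(t,\cdot)$ over $m\le2/\delta+2$ is continuous in $t$. Suppose it reaches $B_\delta$, and let $t_0\le T-\delta$ be the last such time. Choose $x^0$ in the region with $\cN(t_0,x^0)\ge B_\delta/2$. This point is outside the collar, so Proposition \ref{local} applies with $B=B_\delta$ and gives a contradiction. Thus $\cN\le B_\delta$ in the region.

Now let $\varrho=\min(1,\sqrt{T-\delta-t},R+1-m)$, and let $\Phi$ be the supremum of $\varrho^2\cN$ over $\{\varrho>0\}$. Suppose $\Phi\ge\theta_{R+1}$. Choose a point with $\varrho^2\cN\ge\Phi/2$ and put $B=4\Phi/\varrho^2$, so that $\theta_{R+1}\le B\le8B_\delta$. The corresponding $\rho$ is at most $\varrho/2$, and so $\cN\le B$ on $\cC_1$. Proposition \ref{local} gives $\varrho^2\cN<\Phi/2$ at the chosen point, a contradiction.
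\end{proof}

\section{HJB equation and verification theorem}\label{sec4}

In this section $\gamma$ is fixed and constants may depend on it. We let $\delta\to0$ with $\e\le\min(\delta,\e(\delta,\gamma))$. Define
\[
u(x;y)=\frac{v(x\oplus y)-v(x)}\e,\qquad u^{(2)}(x;y,y')=\frac{u(x\oplus y';y)-u(x;y)}\e .
\]

\begin{lemma}\label{equi}
Fix $R$ and $T'<T$. On $\{t\le T',\ m\le R\}$ the functions $u$, $\nabla_yu$, $\nabla_y^2u$ and $u^{(2)}$ are bounded and have a common modulus of continuity in $(\mu_x,y,y')$, uniformly in $t$ and in small $\delta$.
\end{lemma}
\begin{proof}
Take $s<(T-T')/2$. By Proposition \ref{uniform}, $\cN\le C$ for $t\le T'+s$ and $m\le R+2$, where also $\chi=1$. So $\nabla_yu=p_{n+1}(x\oplus y)$ is bounded and Lipschitz. We show that $\nabla^2_yu$ and $u^{(2)}$ are bounded, and Lipschitz with a constant $C_s$ up to an error $O(\sqrt s)$. The claim for $u$ then follows as well.

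Write $v(t)=P_sv(t+s)+\int_0^sP_rS(t+r)dr$ and apply $\e^{-1}\nabla_y^2$ at $x\oplus y$. Split $S$ according to whether $m\le R+1$. The part with large mass contributes $O(s)$ by Lemma \ref{free}. For the other part $|\nabla_jS|\le C\e$. We put one derivative on $S$ and replace the other by a weight. By \eqref{doob} and \eqref{weight}, the integrand is at most $C\e^{-1}\E[m_y(r)|G|]\le Cr^{-1/2}$. In a fixed direction we thus have
\[
\partial_y^2u=\e^{-1}\E\big[v(t+s,Y_s)(G^2-I)\big]+O(\sqrt s),
\]
where $Y$ is free. The weight depends only on the family of $y$. It vanishes outside an event of probability $C_s\e$, on which it has bounded conditional moments. The Lipschitz bounds of Lemma \ref{exist} show that the main term is bounded and Lipschitz in $(\mu_x,y)$.

For $u^{(2)}$ put $\mathsf D\varphi=\varphi(X\oplus\omega\oplus\omega')-\varphi(X\oplus\omega)-\varphi(X\oplus\omega')+\varphi(X)$. Here $X$ starts from $x$ with drift $\alpha(X)$, and $\omega,\omega'$ are independent free families from $y,y'$. The drift of $\mathsf Dv$ is
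\[
-\mathsf DS+\e\sum_{j\in X}\alpha_j(X)\cdot\mathsf Dp_j .
\]
Suppose the total mass is at most $R+1$. Adding $\omega$ changes each $p_j$ by $O(m_\omega)$, so $|\mathsf Dp_j|\le C\min(m_\omega,m_{\omega'})$. Assumption \ref{ass}(ii) then gives $\mathsf D[H_j(\cdot,p_j)]=\alpha_j(X)\cdot\mathsf Dp_j+O(m_\omega m_{\omega'})$ for $j\in X$. The particles of $\omega$ and $\omega'$ also contribute $O(m_\omega m_{\omega'})$ to $\mathsf DS$. The drift is therefore $O(m_\omega m_{\omega'})$. For larger mass the drift has polynomial growth, and vanishes unless both families are alive. By \eqref{tail} its expected absolute value is $O(\e^2)$ in total. Hence
\[
u^{(2)}(x;y,y')=\e^{-2}\,\E\,\mathsf Dv(t+s)+O(s).
\]
Both families survive with probability at most $C_s\e^2$, so the main term is bounded, and Lipschitz in $y,y'$.

To vary $x$, match $x$ and $x'$ optimally and use the same noise for matched families. Let $\Delta_r$ be $\e$ times the sum of the matched distances, plus the unmatched mass. While both masses are below $R+1$, matched drifts differ by at most $C(|X_j-X'_j|+\Delta_r)$. So the stopped process has mean at most $C\mathbf d(\mu_x,\mu_{x'})$. By Lemma \ref{exist} and \eqref{tail}, the main term changes by at most $C_s\mathbf d(\mu_x,\mu_{x'})+Cs$.
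\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
By Lemma \ref{exist}, $v$ is locally Lipschitz in $\mu_x$, and $v(t,x)=\E v(t+s,Y_s)+O(s)$ with $Y$ free. If $\mu_x\to\mu$ and $s\to0$, then $\mu_{Y_s}\to\mu$ in probability. The Arzel\`a-Ascoli argument gives a sequence $\delta\to0$ and a continuous $V$ of polynomial growth such that $v(t_\delta,x^\delta)\to V(t,\mu)$ whenever $t_\delta\to t$ and $\mu_{x^\delta}\to\mu$. Clearly $V(T)=g$.

Let $t_\delta\to t<T$. By Lemma \ref{equi}, the four discrete derivatives at times $t_\delta$ have continuous subsequential limits. Adding particles at $y$ one at a time shows that a limit $\bar u$ of $u$ satisfies
\[
V(t,\mu+a\delta_y)-V(t,\mu)=\int_0^a\bar u(\mu+a'\delta_y,y)\,da' .
\]
This gives the identity defining $\bar u=\delta V$ for finitely supported measures, and then for all measures by density. In the same way the limit of $u^{(2)}$ is $\delta^2V$, and the other two limits are $\nabla\delta V$ and $\nabla^2\delta V$. The limits depend neither on the further subsequence nor on the choice of $t_\delta\to t$. They are therefore jointly continuous. Finally,
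\[
\cL v=\e\sum_j\Big[\frac12\Delta_yu(x\ominus j;x_j)+\frac\gamma2u^{(2)}(x\ominus j;x_j,x_j)\Big].
\]
We may pass to the limit in \eqref{pe} integrated in time. The limiting integrand is continuous, so $V$ is a classical solution of \eqref{hjb}.

If $x,x'$ have the same mass, then $|\nabla_yu(x;y)-\nabla_yu(x';y')|\le\sup N_1\,|y-y'|+\sup N_2\,\|x-x'\|$. Approximate an optimal coupling of $\mu$ and $\nu$ by empirical measures and apply Proposition \ref{uniform}. This gives the bound on $K_R(\gamma)$. The bound in the metric $\mathbf d$ follows in the same way from $N_1$, $N_3$ and $N_4$.

The difference of two classical solutions solves a linear equation. Its drift is an average of $\nabla_pH$, hence bounded and continuous. Along a superprocess with this drift, Proposition \ref{ito} makes the difference a local martingale. It is uniformly integrable by polynomial growth, and it vanishes at $T$. So it is zero.
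\end{proof}

The verification argument of \cite{Li,Oc} now applies without any smoothness hypothesis on the value function.

\begin{theorem}[Verification]\label{verif}
Suppose that $g$ and the Hamiltonian \eqref{ham} satisfy Assumption \ref{ass}. Then $V$ is the value function, and an optimal Markov control exists. Every optimal control has drift $\nabla_pH(x,\mu_r,\nabla\delta V(r,\mu_r,x))$, almost everywhere for $\mu_r(dx)\,dr\,d\PP$.
\end{theorem}
\begin{proof}
By Proposition \ref{ito} and localization, the cost of any control equals
\[
V(t,\mu)+\E\int_t^T\big\la b(\cdot,\mu_r,\alpha_r)\cdot\nabla\delta V+f(\cdot,\mu_r,\alpha_r)-H(\cdot,\mu_r,\nabla\delta V),\,\mu_r\big\ra\,dr .
\]
The integrand is nonnegative. Since $H$ is differentiable in $p$, every minimizer in \eqref{ham} satisfies $b=\nabla_pH$. A superprocess with the continuous drift in the statement exists. A measurable selection of minimizers turns it into a control for which the integrand vanishes.
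\end{proof}

\section{A doubly exponential lower bound}\label{sec5}

\begin{proof}[Proof of Theorem \ref{lower}]
Here $H=-p_1^2/2$ for $|p_1|\le1$ and $H=\frac12-|p_1|$ otherwise, so Assumption \ref{ass} holds with $\kappa=0$. We show that near $(T,\delta_0)$ the problem reduces to a Burgers equation whose viscosity vanishes linearly in time. Put
\[
\beta=\frac1{8\gamma},\qquad\lambda=\frac\beta{\cosh^2(\beta/8)}\le\frac1{2\gamma}e^{-1/(32\gamma)},\qquad t_0=2^{-1/\lambda}.
\]
For small $\gamma$ we have $\lambda\le1$, $\tanh(\beta/8)\ge1/2$ and $t_0\le1/\beta$. Let $w$ solve
\[
\partial_tw+\frac{\gamma t}2w_{zz}-\frac12w_z^2=0\ \text{ on }[t_0,1]\times\R,\qquad w(1,z)=-t_0\log\cosh(z/t_0).
\]
It is even in $z$ and smooth with bounded derivatives. Also $|w_z|\le1$ and $\big|w(1,z)+|z|\big|\le t_0$.

\emph{Step 1: the shock survives down to $t_0$.} The odd function $u=-w_z$ solves $\partial_tu+\frac{\gamma t}2u_{zz}+uu_z=0$. Let $\Theta(y)=\tanh(\beta y)$. Put $\Phi(y)=\Theta(y)-\lambda y$ on $[0,1/8]$, and extend $\Phi$ by a constant. It is nondecreasing and $C^{1,1}$. On $[0,1/8]$, concavity gives $y\le\Theta/4$, and hence $\Phi\ge3\Theta/4$.

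Set $\underline u=t^\lambda\Phi(z/t)$, and note that $t^\lambda\ge1/2$ on $[t_0,1]$. For $y=z/t\in(0,1/8)$,
\[
t^{1-\lambda}\Big(\partial_t\underline u+\frac{\gamma t}2\underline u_{zz}+\underline u\,\underline u_z\Big)=\lambda\Big(\Phi-\frac\Theta8\Big)+\Phi'\Big(t^\lambda\Phi-y-\frac\Theta8\Big)\ge0 .
\]
For $y>1/8$ the left side is $\lambda\Phi\ge0$. Both $u$ and $\underline u$ vanish at $z=0$, and $u(1,z)=\tanh(z/t_0)\ge\underline u(1,z)$. The maximum principle on $z\ge0$ gives $u\ge\underline u$. Thus $u(t_0,z)\ge3/16$ for $z\ge t_0/8$, and
\begin{equation}\label{drop}
w(t_0,100t_0)\le w(t_0,0)-18t_0 .
\end{equation}

\emph{Step 2: reduction to $w$.} Keep $\gamma$ and $z$ fixed, and put $v_s(z)=s^{-1}V(T-s,\delta_{sze_1})$. We claim that
\begin{equation}\label{reduce}
\limsup_{s\to0}|v_s(z)-w(t_0,z)|\le4t_0 .
\end{equation}
Take any control from $(T-s,\delta_{sze_1})$, indexed by the elapsed time $r\in[0,s]$, and let $\varphi=\sin x_1$. Uniformly in the control, the martingale problem gives
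\[
\E\big||\mu_r|-1\big|\le\sqrt s,\qquad\E\la\varphi^2+1-\cos x_1,\mu_r\ra\le Cs,\qquad\E\la\varphi^4,\mu_r\ra\le Cs^2 .
\]
The drift of $\la\varphi^2,\mu_r\ra$ is $|\mu_r|+O(\la|\varphi|,\mu_r\ra)$, and its martingale part has variance $O(s^3)$. Hence $\E|\la\varphi^2,\mu_r\ra-r|\le Cs^{3/2}$.

The process $\Xi_r=s^{-1}\la\varphi,\mu_r\ra$ has drift $s^{-1}\la\alpha_r\cos x_1,\mu_r\ra-\Xi_r/2$, and its bracket has density $\gamma s^{-2}\la\varphi^2,\mu_r\ra$. It\^o's formula for $w(r/s,\Xi_r)$ therefore gives, uniformly in the control,
\[
\E\Big[w(1,\Xi_s)+\frac1s\int_{st_0}^s\la\tfrac12\alpha_r^2,\mu_r\ra dr\Big]=\E\,w(t_0,\Xi_{st_0})+\frac1s\,\E\int_{st_0}^s\la\tfrac12(\alpha_r+w_z)^2,\mu_r\ra\,dr+o(1).
\]
The last integral is nonnegative. It vanishes for the continuous feedback $\alpha_r=-w_z((r/s)\vee t_0,\Xi_r)$. The left side differs from $s^{-1}$ times the cost by at most $3t_0/2$, and $\E|\Xi_{st_0}-z|\le2t_0+o(1)$. With Theorem \ref{verif} this proves \eqref{reduce}.

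\emph{Step 3: conclusion.} By \eqref{drop} and \eqref{reduce}, $v_s(100t_0)\le v_s(0)-9t_0$ for small $s$. The function $v_s$ is even by symmetry, and $v_s'(z)=\partial_{x_1}\delta V(T-s,\delta_{sze_1},sze_1)$. So \eqref{est} gives $|v_s'(z)|\le2K_1(\gamma)|z|$, and then $K_1(\gamma)(100t_0)^2\ge9t_0$. Therefore
\[
K_1(\gamma)\ge9\cdot10^{-4}\cdot2^{1/\lambda}\ge\exp\big(\exp(1/(40\gamma))\big)
\]
for small $\gamma$.
\end{proof}

\section{Conclusion}

Under Assumption \ref{ass}, the HJB equation of a super-Brownian motion with controlled drift has a classical solution in every dimension, and $\log\log K_R(\gamma)$ is at most of order $1/\gamma$. One explicit control problem attains this order. Both bounds come from the fact that branching and a bounded drift have the same scaling near a Dirac mass.

The results have three limits. The volatility and the branching rate are constant and uncontrolled. The constants in the two inner exponentials do not match. Finally, the lower bound concerns the best constant in \eqref{est} and is obtained as $t\uparrow T$; we have not proved doubly exponential growth at a fixed earlier time.

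\end{document}
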